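\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\CMS}{C_{\mathrm{MS}}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{The Mitra--Stark Formula Gives the Capacity of the Band-Limited Fiber
Channel with a White XPM Potential to Within a Double Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mitra and Stark modeled cross-phase modulation (XPM) by a Gaussian potential in
the Schr\"odinger equation, and found a lower bound $\CMS$ on the capacity that
peaks and then falls as the power grows. We prove a converse when the potential
is white and the field is confined to the channel band along the fiber. At every
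power, the capacity per Nyquist sample of long frames is at most
$\CMS+2\log(1+\Lambda)+10$ nats, where $\Lambda=\log(1+\snr)-\CMS$. The bound
allows any dispersion map, self-phase modulation (SPM), and any in-line
processing that preserves energy and phase space volume. When the potential is
proportional to the launch power, the capacity tends to zero at high power. For
a fiber whose SPM coefficient is at most a fixed multiple of its XPM
coefficient, the maximum of the capacity over all powers is the Mitra--Stark
peak, up to an additive constant. The double logarithm cannot be dropped:
without dispersion and SPM, the capacity is $\CMS+\log(1+\Lambda)+O(1)$ in a
range of powers beyond the peak.
\end{abstract}

\section{Introduction}

In a wavelength-division multiplexed (WDM) fiber, the signal of each user
changes the refractive index seen by the others. This effect, cross-phase
modulation (XPM), is a multiplicative noise that grows with the launch power.
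Mitra and Stark~\cite{MS} replaced it by a delta-correlated Gaussian potential
and showed that Gaussian inputs achieve
\begin{equation}\label{eq:MS}
\CMS=\log(1+\snr)-\Lambda,\qquad
\Lambda=\log\bigl(1+(1-e^{-\sigma^2})\,\snr\bigr)
\end{equation}
nats per Nyquist sample. Here $\snr=P/N$, where $P$ is the signal power and $N$
the amplifier noise power, and $\sigma^2$ is the accumulated variance of the
potential. When all users have the same power, $\sigma=\kappa P$ for a constant
$\kappa$. Then $\CMS$ rises to about $\frac23\log(1/\kappa N)$ and falls back to
zero. Mitra and Stark argued that the capacity itself has such a peak, and peaks
of this kind are now called the nonlinear Shannon limit. A lower bound cannot
establish such a limit, as Secondini and Forestieri have stressed~\cite{SF}.

Kakavand~\cite{Kak} sought the missing upper bound. He lumped the potential into
independent phase rotations of the Nyquist samples and applied Lapidoth's phase
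noise bound~\cite{Lap}. The resulting expression decays with $P$, but only
because it uses the entropy of the unwrapped phase. The lumped channel leaves
the amplitudes of the samples intact, and its capacity grows like
$\frac12\log\snr$. Growth at least this fast also occurs in a time-sampled
split-step model~\cite{SY}. For dispersive fibers, the best general upper bound
known to us is $\log(1+\snr)$, due to Yousefi, Kramer and
Kschischang~\cite{YKK,KYK}. Stronger bounds exist for single-user fibers without
dispersion~\cite{Kra}.

In this paper we revisit the sampling step of~\cite{Kak}. The intensity of a
band-limited field has twice the bandwidth of the field. A white potential
therefore rotates the phases on \emph{two} interleaved Nyquist grids, and the
rotations on each grid disturb the amplitudes on the other. We turn this into
the bound
\begin{equation}\label{eq:main}
C\le \CMS+2\log(1+\Lambda)+10 .
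\end{equation}
It holds for all $P$, $N$ and $\sigma$, for any dispersion and self-phase
modulation (SPM), and for any in-line processing that preserves energy and
volume. We assume that the potential is white, Gaussian and independent of the
signal, that amplification is distributed, and that the field stays in its band
along the link. With a second bound for very large $\sigma$, this proves that
the nonlinear Shannon limit exists in this model. The constants are not
optimized, and are too large for link design.

Section~\ref{sec:prop} describes the propagation model, and
Section~\ref{sec:model} reduces the potential to phase noise on two grids.
Section~\ref{sec:ineq} proves the entropy inequality on which
\eqref{eq:main} rests. The capacity theorems are in Section~\ref{sec:cap}. Two
lemmas are proved in the appendix.

\section{Signal Propagation in a Band-Limited Fiber}\label{sec:prop}

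As in~\cite{YKK}, we use periodic frames and keep the Fourier modes in the band.
Time is measured in Nyquist intervals. Let $n\ge3$ be odd, let $m=n-1$, and let
$\cH\cong\mathbb C^n$ be the space of signals
\begin{equation}\label{eq:poly}
u(t)=n^{-1/2}w^{-m/2}a(w),\qquad w=e^{2\pi it/n},\qquad
a(w)=\sum_{k=0}^m a_kw^k,
\end{equation}
with $\|u\|^2=\int_0^n|u|^2=\sum|a_k|^2$. Let $\Pi$ be the orthogonal projection
of $L^2[0,n]$ onto $\cH$. The unit vectors
\[
e_s(t)=\frac{\sin\pi(t-s)}{n\sin(\pi(t-s)/n)}
\]
satisfy $\langle e_s,u\rangle=u(s)$. Each of the grids $\cT_0=\{0,\dots,n-1\}$
and $\cT_1=\cT_0+\frac12$ gives an orthonormal basis $(e_s)$. Put
$\cT=\cT_0\cup\cT_1$.

The fiber has unit length. The field $U_z\in\cH$ starts from the input $U_0=X$,
ends at the output $Y=U_1$, and obeys the Stratonovich equation
\begin{equation}\label{eq:fiber}
dU=i\Bigl[\frac{\beta(z)}2\partial_t^2U+\gamma(z)\Pi(|U|^2U)\Bigr]dz
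+i\sigma\,\Pi(U\circ dW)+\sqrt N\,dZ .
\end{equation}
The dispersion $\beta$ and the SPM coefficient $\gamma$ are real and piecewise
continuous. The potential $dW$ is real white noise in $(z,t)$, and $Z$ is
complex Brownian motion in $\cH$ with $E|Z_z(s)|^2=z$. The input, $W$ and $Z$
are independent. For $\gamma=0$ this is the delta-correlated model
of~\cite{MS,GLMW}, restricted to the band.

\subsection{Lossless Links}

Our upper bounds use little about the deterministic part of~\eqref{eq:fiber}.
Consider~\eqref{eq:fiber} with $\beta=\gamma=0$, interrupted at finitely many
fixed positions by measurable bijections of $\cH$ that preserve the norm and
Lebesgue measure. A \emph{lossless link} is such a cascade, or a channel whose
output is, for every input signal, the limit in distribution of the outputs of
a sequence of such cascades.

The flow of the bracket in~\eqref{eq:fiber} is Hamiltonian and preserves the
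norm. Hence \eqref{eq:fiber} is a lossless link, being the limit of its
split-step approximations. (The coefficients are locally Lipschitz, and the law
of the norm does not depend on the step size.) One may also insert all-pass
filters, phase conjugators, or other nonlinear devices with the two conservation
properties.

Given a link for each odd $n$, its capacity in nats per Nyquist sample is
\[
C=\limsup_{n\to\infty}\ \sup_{E\|X\|^2\le nP}\frac1nI(X;Y).
\]
Our lower bounds hold for the lower limit as well. Our upper bounds are proved
at finite $n$, uniformly over cascades. Mutual information is lower
semicontinuous under convergence in distribution, so they pass to all lossless
links. The letter $c$ denotes an absolute positive constant that may change at
each occurrence.

\section{Channel Model}\label{sec:model}

\subsection{Effect of XPM on the Samples}

The unitary operator $R_s(\theta)=\exp(i\theta e_se_s^*)$ rotates the sample at
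$s$ by $\theta$ and fixes the other samples of the same grid.

\begin{lemma}\label{lem:grids}
As an operator-valued process on $\cH$, $\Pi W_z\Pi$ has the law of
$2^{-1/2}\sum_{s\in\cT}B_s(z)e_se_s^*$, where the $B_s$ are independent standard
real Brownian motions.
\end{lemma}

\begin{proof}
Both are centered Hermitian Brownian motions, so it suffices to compare the
covariances of their quadratic forms. For $u,v\in\cH$, the trigonometric
polynomial $|u|^2|v|^2$ has degree less than $2n$. Therefore
$\int|u|^2|v|^2=\frac12\sum_{s\in\cT}|u(s)|^2|v(s)|^2$.
\end{proof}

Let $G_z$ be the Green's operator of the potential alone. It is unitary. Since
$\sum_{s\in\cT}e_se_s^*=2I$, its It\^o equation is
\begin{equation}\label{eq:ito}
d(G_zx)=i\sigma\,\Pi(G_zx\,dW)-\tfrac12\sigma^2G_zx\,dz .
\end{equation}
In particular $EG_z=e^{-\sigma^2z/2}I$, as in~\cite{MS}.

\subsection{Entropy Along the Link}

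Fix a cascade and an input with $E\|X\|^2\le nP$. Then $E\|U_z\|^2\le n(P+N)$.
Call $z\in(0,1)$ \emph{regular} if no map is applied there. Let $f$ be the
density of $U_z$ given $X$, and define the Fisher informations
\[
J_s=E\Bigl[\bigl(\partial_\theta\log f(R_s(\theta)U_z)\big|_{\theta=0}\bigr)^2\Bigr],
\qquad \bar J=\frac1{2n}\sum_{s\in\cT}J_s,\qquad
J_\nabla=E\|\nabla\log f(U_z)\|^2 .
\]
The first inequality in the next lemma is the argument of~\cite{YKK,KYK}.

\begin{lemma}\label{lem:prod}
We have $h(U_z|X)\ge n\log(\pi eNz)$ and $h(\|U_z\|^2\,|X)\ge\log(Nz)$. The
function $h(U_z|X)$ is nondecreasing. At regular $z$, the density $f$ is a
positive Schwartz function, and
\begin{equation}\label{eq:prod}
\frac d{dz}h(U_z|X)=\frac{n\sigma^2}2\bar J+\frac N4J_\nabla .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $X=x$. Over a length $\tau$ without maps, a field $V$ becomes
$G_\tau V+\sqrt NZ_\tau$ in law, with $G_\tau$, $V$ and $Z_\tau$ independent,
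because $Z$ is isotropic. The maps preserve entropy, and $h(G_\tau V)\ge h(V)$
by conditioning on $G_\tau$. By the entropy power inequality, $e^{h/n}$ thus
gains at least $\pi eN\tau$. This gives the first bound and the monotonicity.

The law of $\|v+\sqrt NZ_\tau\|$ depends on $v$ only through $\|v\|$. Hence
$\|U_z\|^2$ has the law of $\|x+\sqrt NZ_z\|^2$. This is a sum of independent
terms, each with density at most $1/(Nz)$, which gives the second bound.

At regular $z$, the density $f$ is the convolution of a Gaussian with a law that
has all moments. So it is positive and Schwartz, and $\log f$ grows at most
quadratically, locally uniformly in $z$. By Lemma~\ref{lem:grids},
$\partial_zf=\frac{\sigma^2}4\sum_s\mathcal R_s^2f+\frac N4\Delta f$, where
$\mathcal R_s$ is the divergence-free vector field that generates $R_s$.
Integration by parts gives~\eqref{eq:prod} for each $x$, and we average over
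$x$.
\end{proof}

\section{Information in a Field with Noisy Phases}\label{sec:ineq}

In this section we show that a field carries little information if its
conditional law is smooth under the rotations of both grids.

\begin{theorem}\label{thm:key}
Let $z\ge\frac12$ be regular, and put
\[
g=\log\bigl(\pi e(P+N)\bigr)-\frac1nh(U_z)\ge0,\qquad
\epsilon_n=\frac1n\log\bigl(4\pi en(1+\snr)\bigr).
\]
Then
\begin{equation}\label{eq:key}
\frac1nI(X;U_z)\le
\log\Bigl[21\,(g+7)\bigl(1+\pi\sqrt{\bar J}\bigr)^2\Bigr]+\epsilon_n .
\end{equation}
\end{theorem}

The proof changes variables from the field to its intensities. The Jacobian is a
resultant. For $a$ as in~\eqref{eq:poly}, let
$a^\#(w)=\sum_k\bar a_{m-k}w^k$ and
\[
\rho(u)=m^{-m}\,|\Res(a,a^\#)| .
\]

\subsection{The Intensities on the Two Grids}

\begin{lemma}\label{lem:two}
If $U$ has a positive Schwartz density on $\cH$, with rotational Fisher
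informations $J_s$, then
\[
h(U)\ge E\log\rho(U)+n\log(2\pi^2)-\sum_{s\in\cT}\log\bigl(1+\pi\sqrt{J_s}\bigr)
+h(\|U\|^2)-\log(2\pi en).
\]
\end{lemma}

\begin{proof}
For $j=0,1$, let $A_j$ and $\Theta_j$ be the vectors of intensities $|U(s)|^2$
and phases $\arg U(s)$ on $\cT_j$. Put $D_j=n\log2\pi-h(\Theta_j|A_j)$. In polar
coordinates,
\begin{equation}\label{eq:polar}
h(A_j)=h(U)-n\log\pi+D_j .
\end{equation}
Let $\varphi$ be a density with respect to $d\theta/2\pi$ on the circle, with
Fisher information $J$. Then
$\max\varphi\le1+\frac12\int|\varphi'|\,d\theta\le1+\pi\sqrt J$. Apply this to
each phase, given all the other polar coordinates on its grid. The chain rule
and Jensen's inequality give
\begin{equation}\label{eq:D}
D_0+D_1\le\sum_{s\in\cT}\log\bigl(1+\pi\sqrt{J_s}\bigr).
\end{equation}

The entries of $A_0$ and of $A_1$ both sum to $\|u\|^2$. Let $A_1'$ be $A_1$
without its last entry, and let
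\[
\Psi(u)=\bigl(A_0,\,A_1',\,\arg u(0)\bigr).
\]
Since $n|u(t)|^2=w^{-m}a(w)a^\#(w)$, the $2n$ intensities determine $aa^\#$. The
roots of $aa^\#$ form $m$ pairs $\{w,1/\bar w\}$, and $a$ has one root from each
pair. Hence $\Psi$ is at most $2^m$-to-one outside a null set. This is the
classical zero-flipping count, used for direct detection by Mecozzi and
Shtaif~\cite{MeS}.

To compute the Jacobian we use the following fact. If a $k\times(k+1)$ matrix
has rank $k$ and unit kernel vector $v$, then
\begin{equation}\label{eq:minor}
|\text{minor without column }j|=|v_j|\times(\text{product of the singular values}).
\end{equation}
Suppose that $a_m\rho(u)\ne0$. The map
$(\alpha,\alpha')\mapsto\alpha a^\#+a\alpha'$, on pairs of polynomials of degree
at most $m$, has kernel spanned by $(a,-a^\#)$. Delete the column of $\alpha_m$
and expand along the row of $w^{2m}$. This leaves $a_m$ times the Sylvester
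determinant. So the product of the singular values is
$\sqrt2\,\|u\|\,|\Res(a,a^\#)|$.

The map has the same singular values on the real form $\alpha'=\alpha^\#$, and
$\alpha\mapsto(\alpha,\alpha^\#)$ multiplies lengths by $\sqrt2$. Thus the $2n-1$
nonzero singular values of the real differential of $a\mapsto aa^\#$ have
product $2^n\|u\|\,|\Res(a,a^\#)|$. Passing from the coefficients of $aa^\#$ to
$(A_0,A_1)$ multiplies lengths by $\sqrt{2/n}$. Dropping the last entry
multiplies volume by $(2n)^{-1/2}$. Finally, $\arg u(0)$ has derivative $1/\|u\|$
along the unit kernel vector $iu/\|u\|$. Therefore
\[
|\det D\Psi|=\frac12\Bigl(\frac4n\Bigr)^n|\Res(a,a^\#)|\ge\frac{4^n\rho(u)}{2en},
\]
and the change of variables formula gives
\[
h(\Psi(U))\ge h(U)+E\log\rho(U)+n\log4-\log(2en)-m\log2 .
\]
On the other hand, $A_0$ determines $\|U\|^2$, so
\[
h(\Psi(U))\le h(A_0)+h\bigl(A_1'\bigm|\|U\|^2\bigr)+\log2\pi
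=h(A_0)+h(A_1)-h(\|U\|^2)+\log2\pi .
\]
All these terms are finite, because the density of $U$ is Schwartz and $\rho$ is
the modulus of a nonzero polynomial. Combine the last two displays
with~\eqref{eq:polar} and~\eqref{eq:D}.
\end{proof}

\subsection{Signals with a Small Resultant}

A transmitter could try to escape Lemma~\ref{lem:two} by using signals with
small $\rho$. The next lemma shows that there are too few of them. We need both
the full range of exponents and the form of the constant.

\begin{lemma}\label{lem:res}
If $U$ has density $\pi^{-n}e^{-\|u\|^2}$, then for $0<\eta<1$,
\[
E\,\rho(U)^{-(1-\eta)}\le(15/\eta)^m .
\]
\end{lemma}

The proof is in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Scale the field so that $P+N=1$. The relative entropy of $U_z$ with respect to
the Gaussian law of Lemma~\ref{lem:res} is at most $ng$. The variational
inequality $E_\mu F\le D(\mu\|\nu)+\log E_\nu e^F$ gives
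\[
-(1-\eta)E\log\rho(U_z)\le ng+n\log(15/\eta).
\]
Take $\eta=1/(g+7)$. Since $g+\log(15(g+7))\le\frac87(g+6)$,
\[
-\frac1nE\log\rho(U_z)\le g+\log\bigl(15(g+7)\bigr)+\frac87 .
\]
Apply Lemma~\ref{lem:two} given $X=x$, and average with Jensen's inequality.
Lemma~\ref{lem:prod} bounds $h(\|U_z\|^2|X)$, and we obtain
\[
\frac1nh(U_z|X)\ge\log(2\pi^2)-g-\log\bigl(15(g+7)\bigr)-\frac87
-2\log\bigl(1+\pi\sqrt{\bar J}\bigr)-\epsilon_n .
\]
Subtract this from $h(U_z)/n=\log(\pi e)-g$, and note that
$15e^{15/7}/(2\pi)<21$.
\end{proof}

\section{Channel Capacity}\label{sec:cap}

\subsection{An Upper Bound at All Powers}

\begin{theorem}\label{thm:main}
For all $P,N,\sigma>0$ and all lossless links,
\[
C\le\CMS+2\log(1+\Lambda)+10 .
\]
\end{theorem}

\begin{proof}
Let $R=I(X;Y)/n$ and $\delta=\log(1+\snr)-R$. Lemma~\ref{lem:prod} gives
$\delta\ge0$. By data processing $I(X;U_z)\ge nR$, so for $z\ge\frac12$,
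\[
\log(\pi eN/2)\le\frac1nh(U_z|X)\le\log\bigl(\pi e(P+N)\bigr)-g-R .
\]
Thus $g\le\delta+\log2$, and $h(U_z|X)$ increases by at most $n(\delta+\log2)$ on
$[\frac12,1]$. By~\eqref{eq:prod} there is a regular $z\ge\frac12$ with
\begin{equation}\label{eq:goodz}
g\le\delta+1,\qquad \bar J\le4(\delta+1)/\sigma^2,\qquad
J_\nabla\le8n(\delta+1)/N .
\end{equation}
At this position Theorem~\ref{thm:key} reads
\[
1+\snr\le21\,e^{\delta+\epsilon_n}(\delta+8)
\bigl(1+2\pi\sqrt{\delta+1}/\sigma\bigr)^2 .
\]
Multiply by $1-e^{-\sigma^2}\le\min(1,\sigma^2)$ and add $1$. Since
$1+168(1+2\pi)^2<e^{10}$,
\[
\Lambda\le\delta+2\log(1+\delta)+10+\epsilon_n .
\]
If $\delta\le\Lambda$, this gives
$\delta\ge\Lambda-2\log(1+\Lambda)-10-\epsilon_n$. If $\delta>\Lambda$, the same
inequality is trivial. Finally $\epsilon_n\to0$.
\end{proof}

\subsection{The High Power Regime}

The right side of~\eqref{eq:main} grows like $2\log\log P$ at very high power.
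A second bound removes this growth.

\begin{theorem}\label{thm:high}
For all $P,N,\sigma>0$ and all lossless links,
\[
C\le c\,\sigma^{-2/5}\log^{6/5}(2+\sigma+\snr).
\]
\end{theorem}

The proof follows the idea of the one-block estimate of Guo, Papanicolaou and
Varadhan~\cite{GPV}: a law with small Fisher information is nearly isotropic on
long blocks. The rotations on $\cT_1$ act on all the integer samples at once.
The next lemma, proved in the appendix, builds exactly local operations from
them.

\begin{lemma}\label{lem:word}
For $0\le j<n-1$, every unitary operator on the span of $e_j$ and $e_{j+1}$,
extended by the identity, is a product of at most $17$ rotations $R_s(\theta)$
with $s\in\{j,j+\frac12,j+1\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $\lambda=\log(2+\sigma+\snr)$. If $\sigma^2<32\lambda$, the bound follows from
$C\le\log(1+\snr)$. Otherwise let
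$\ell=\lfloor(\sigma^2/\lambda)^{1/5}\rfloor\ge2$. We show that
$R=I(X;Y)/n\le c\lambda/\ell$ for all $n\ge\ell$. Take $z$ as
in~\eqref{eq:goodz}, so that $\bar J\le c\ell^{-5}$ and
$J_\nabla\le cn\lambda/N$.

\emph{Smoothing.} Let $V$ be $U_z$ plus independent white Gaussian noise of
variance $N/\ell$ per sample. Fisher information decreases under convolution, so
de Bruijn's identity gives $h(V|X)-h(U_z|X)\le NJ_\nabla/(4\ell)$. Since
$h(V)\ge h(U_z)$,
\begin{equation}\label{eq:smooth}
nR\le I(X;V)+cn\lambda/\ell .
\end{equation}
Scale the field so that $N/\ell=1$. Then $E\|V\|^2\le nQ$, where
$Q=1+\ell(1+\snr)$ and $\log(\ell Q)\le c\lambda$.

\emph{Blocks.} Split $\cT_0$ into intervals $b$ with $\ell\le|b|<2\ell$. Write
$V_b$ for the samples in $b$ and $V_{-b}$ for the rest. Let $F$ be the density of
$V$ given $X$, and let $F_b$ be its average over the unitary group of the block.
Put $r=F/F_b$ and $\Delta_b=E\log r$.

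Multiplying $V_b$ by an independent Haar unitary does not decrease $h(V_b)$, and
increases $h(V_b|V_{-b},X)$ by exactly $\Delta_b$. After this operation only the
norm of the block carries information. Hence
\[
I(X;V)\le\sum_b\bigl[h(V_b)-h(V_b|V_{-b},X)\bigr]
\le\sum_b\bigl[I(X,V_{-b};\|V_b\|^2)+\Delta_b\bigr].
\]
Given $(X,V_{-b})$, the block $V_b$ contains independent noise of unit variance.
Its conditional density is therefore at most $\pi^{-|b|}$, and that of
$\|V_b\|^2$ is at most $1$. The first term in the last sum is thus at most
$\log(eE\|V_b\|^2)$. By concavity,
\begin{equation}\label{eq:blocks}
I(X;V)\le cn\lambda/\ell+\sum_b\Delta_b .
\end{equation}

\emph{Hellinger distance.} For a unitary $M$, put
$\mathsf d(M)^2=E\|\sqrt{f\circ M}-\sqrt f\|_{L^2}^2$, where $f$ is again the
density of $U_z$ given $X$. Then
\[
\mathsf d(MM')\le\mathsf d(M)+\mathsf d(M'),\qquad
\mathsf d(R_s(\theta))\le\tfrac\pi2\sqrt{J_s}.
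\]
By Givens elimination, a unitary $M$ of the block $b$ is a product of unitaries
of adjacent pairs, with each pair used at most $2\ell$ times.
Lemma~\ref{lem:word} and the Cauchy--Schwarz inequality give
$\mathsf d(M)^2\le c\ell^3J(b)$. Here $J(b)$ is the sum of $J_s$ over the points
$s\in\cT$ in the convex hull of $b$. The squared Hellinger distance is convex,
and it decreases under Gaussian convolution, which commutes with $M$. So
\begin{equation}\label{eq:hell}
E\|\sqrt F-\sqrt{F_b}\|_{L^2}^2\le c\ell^3J(b).
\end{equation}

\emph{Relative entropy.} Let $\alpha=1/(4\ell+1)$. Let $\varphi$ be the density
of $V_b$ given $(X,V_{-b})$, and $\bar\varphi$ its radial average, so that
$r=\varphi/\bar\varphi$. We have $\varphi\le\pi^{-|b|}$ and
$\int_{\mathbb C^{|b|}}(1+\|v\|^2)^{-4\ell}\,dv\le\pi^{|b|}$. H\"older's
inequality gives
\[
Er^\alpha\le\pi^{-|b|\alpha}E\int\bar\varphi^{\,1-\alpha}\le1+E\|V_b\|^2 .
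\]
Write $\Delta_b=E\int F_b\,(r\log r-r+1)$ and set $r_0=(\ell^2Q)^{2/\alpha}$, so
that $\log r_0\le c\ell\lambda$. The function $r\log r-r+1$ is at most
$c(\sqrt r-1)^2\log r_0$ for $r\le r_0$. It is at most
$(2/\alpha)r_0^{-\alpha/2}r^{1+\alpha}$ for $r>r_0$. With~\eqref{eq:hell},
\[
\Delta_b\le c\ell^4\lambda J(b)+c\,\frac{1+E\|V_b\|^2}{\ell Q}.
\]
Since $\sum_bJ(b)\le2n\bar J\le cn\ell^{-5}$, the sum of the $\Delta_b$ is at most
$cn\lambda/\ell$. Insert this into~\eqref{eq:blocks} and~\eqref{eq:smooth}.
\end{proof}

\subsection{The Nonlinear Shannon Limit}

\begin{theorem}\label{thm:limit}
Let $\sigma=\kappa P$ and $\kappa N\le1$.
\begin{enumerate}
\item[(a)] For all lossless links, which may depend on $P$,
\[
\sup_{P>0}C\le\frac23\log\frac1{\kappa N}+c,\qquad \lim_{P\to\infty}C=0 .
\]
\item[(b)] For the fiber~\eqref{eq:fiber} with any dispersion map and with
$|\gamma(z)|\le K\kappa$, and for every $P$,
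\[
\CMS-\log\bigl(12(1+48K^2)\bigr)\le C\le\CMS+2\log(1+\Lambda)+10 .
\]
Moreover $\sup_PC=\frac23\log(1/\kappa N)+O(1)$, with a constant that depends only
on $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\varepsilon=\kappa N$, so that $\snr=\sigma/\varepsilon$. First let
$\sigma\le1$, and put $x=\sigma^2\snr$. Then $\snr=x^{1/3}\varepsilon^{-2/3}$ and
$\Lambda\ge\log(1+x/2)$. By Theorem~\ref{thm:main},
\[
C\le\log(1+\snr)-\frac\Lambda2+c
\le\log\frac{1+x^{1/3}\varepsilon^{-2/3}}{\sqrt{1+x/2}}+c
\le\frac23\log\frac1\varepsilon+c .
\]
If $1\le\sigma\le1/\varepsilon$, then $\CMS\le\log2$ and
$\Lambda\le\log(1+\varepsilon^{-2})$, so Theorem~\ref{thm:main} again suffices. If
$\sigma\ge1/\varepsilon$, then $\snr\le\sigma^2$. Theorem~\ref{thm:high} now shows
that $C\le c$, and that $C\to0$ as $P\to\infty$.

(b) Only the lower bound is needed. If $P<N$ or $\sigma>1$, then $\CMS\le\log2$
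and it is trivial. Otherwise let $X$ be white Gaussian with power $P$. Bijections
that preserve norm and volume preserve radial densities, so $U_z$ is white
Gaussian with power $P+Nz\le2P$. Hence $E\|\Pi(|U_z|^2U_z)\|^2\le48nP^3$.

Let $\mathsf G_z$ be the unitary propagator of dispersion and potential together.
By \eqref{eq:ito}, $E\mathsf G_1=e^{-\sigma^2/2}\mathsf D$, where $\mathsf D$ is
the propagator of dispersion alone. So
$E\|(\mathsf G_1-\mathsf D)X\|^2\le n\sigma^2P$. Variation of constants gives
\[
Y=\mathsf G_1\Bigl[X+\int_0^1i\gamma\,\mathsf G_z^*\Pi(|U_z|^2U_z)\,dz
+\sqrt N\int_0^1\mathsf G_z^*\,dZ\Bigr].
\]
Therefore $E\|X-\mathsf D^*Y\|^2\le3n(1+48K^2)(N+\sigma^2P)$, and
\[
\frac1nI(X;Y)\ge\frac1n\bigl[h(X)-h(X-\mathsf D^*Y)\bigr]
\ge\log\frac P{3(1+48K^2)(N+\sigma^2P)} .
\]
The bound follows because $\CMS\le\log(4P/(N+\sigma^2P))$ in this range. For the
last claim, take $P=(N/\kappa^2)^{1/3}$ and use~(a).
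\end{proof}

\subsection{The Double Logarithm Is Necessary}

We now determine the capacity of the fiber without dispersion and SPM, up to a
constant, in a range that begins at the peak. There the capacity exceeds $\CMS$
by an unbounded amount.

\begin{theorem}\label{thm:loglog}
Let $\beta=\gamma=0$ in~\eqref{eq:fiber}, and let
$\snr^{-1}\le\sigma^2\le\snr^{-1/2}$. Then
\[
\bigl|C-\CMS-\log(1+\Lambda)\bigr|\le c .
\]
\end{theorem}

\begin{proof}
In this range $\sigma\le1$ and $\sigma^4P\le N$. Also
$\Lambda=\log(\sigma^2\snr)+O(1)$ and $\CMS=\log\sigma^{-2}+O(1)$.

\emph{Upper bound.} It suffices to show that $h(U_1|X)-h(U_{1/2}|X)\le cn$. Then
we may take $\bar J\le c/\sigma^2$ in~\eqref{eq:goodz}, and the proof of
Theorem~\ref{thm:main} gives $\Lambda\le\delta+\log(1+\delta)+c+\epsilon_n$.

For a function $V$ of $(X,W)$, put
$\mathcal I(V,\tau)=I(W;V+\sqrt\tau Z_1\,|X)$. Then
$h(U_z|X)=n\log(\pi eNz)+\mathcal I(G_zX,Nz)$. Observing two such functions in
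independent noises shows that
\[
\mathcal I(V\pm V',2\tau)\le\mathcal I(V,\tau)+\mathcal I(V',\tau).
\]
Write $G_zX=X+V_z+r_z$ with $V_z=i\sigma\Pi(XW_z)$. By~\eqref{eq:ito} and the
It\^o isometry, $E\|r_z\|^2\le c\sigma^4nP\le cnN$. So
$\mathcal I(r_z,N/2)\le cn$, and
\[
\mathcal I(G_1X,N)\le\mathcal I(V_1,N/2)+cn,\qquad
\mathcal I(V_{1/2},N)\le\mathcal I(G_{1/2}X,N/2)+cn .
\]
Given $X$, the vector $V_z$ is Gaussian with real covariance $z\Sigma$, say.
Hence
\[
\mathcal I(V_1,N/2)-\mathcal I(V_{1/2},N)
=\frac12E\log\frac{\det(I+4\Sigma/N)}{\det(I+\Sigma/N)}\le n\log4 ,
\]
which proves the claim.

\emph{Lower bound.} Let $L=\lfloor\frac12\log(\sigma^2\snr)\rfloor$. If $L=0$,
then $\Lambda\le c$, and the Gaussian input in the proof of
Theorem~\ref{thm:limit}(b) suffices. Assume $L\ge1$ and scale the field so that
$P=26$. Then
\begin{equation}\label{eq:floor}
\sigma^4+N\le c\sigma^2e^{-2L}.
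\end{equation}
We use an input $X=p+iq$ with $p,q$ real, $|p|\le5$ and $|q|\le1$.

We need a standard volume estimate. Suppose that $\phi_0,\dots,\phi_m\in\cH$ are
real and that $\sum_j\phi_j(t)^2\le c$ for all $t$. Then
\begin{equation}\label{eq:vol}
\operatorname{vol}\Bigl\{y\in[-1,1]^n:\bigl\|\textstyle\sum_jy_j\phi_j\bigr\|_\infty\le1\Bigr\}
\ge e^{-cn}.
\end{equation}
Indeed, Bernstein's inequality $\|u'\|_\infty\le(\pi m/n)\|u\|_\infty$ shows that
it is enough to have $|\sum y_j\phi_j|\le\frac12$ at the $4n$ multiples of
$\frac14$. The set therefore contains an intersection of $5n$ symmetric slabs,
each of standard Gaussian measure at least $e^{-c}$. By \v Sid\'ak's
inequality~\cite{Sid}, the Gaussian measure of such an intersection is at least
the product of the measures of the slabs.

Let $p(t)=4\cos(\pi mt/n)+p_0(t)$, where $p_0$ is uniform among the real signals
with $\|p_0\|_\infty\le1$. By~\eqref{eq:vol} with $\phi_j=e_j$, we have
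$h(p)\ge-cn$. The function $p$ has exactly $m$ zeros $t_1,\dots,t_m$, one between
each two consecutive extrema of the cosine. At these zeros
$|p'|\ge(\pi m/n)(\sqrt{15}-1)\ge1$. Put
\[
k_j(t)=\frac{\pi}{np'(t_j)}\cot\frac{\pi(t-t_j)}n,\qquad
\phi_j=pk_j\quad(1\le j\le m),\qquad \phi_0=p/\|p\| .
\]
All the $\phi_j$ are real elements of $\cH$, and $|\phi_0|\le5$. For $j\ge1$ we
have $\phi_j(t_l)=\delta_{jl}$ and $|\phi_j(t)|\le c/(1+|t-t_j|)$, with distances
taken modulo $n$. So $\sum_j\phi_j^2\le c$. The inner products of the $\phi_j$
with the unit vectors $\phi_0,e_{t_1},\dots,e_{t_m}$ form a triangular matrix
with unit diagonal. By Hadamard's inequality,
\begin{equation}\label{eq:det}
|\det(\phi_0,\dots,\phi_m)|\ge1 .
\end{equation}

Choose $\nu_1,\dots,\nu_m$ independently and uniformly in $\{1,\dots,L\}$, and
put $\nu_0=0$. Let $q=\sum_j\xi_j\phi_j$, with $\xi$ uniform subject to
$|\xi_j|\le e^{-\nu_j}$ and $\|q\|_\infty\le1$. By~\eqref{eq:vol}, the density of
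$\xi$ given $(p,\nu)$ is at most $e^{cn}\prod_je^{\nu_j}$. Put
$\tau_j=\max(|\xi_j|,e^{-L})$. Summing geometric series in the $\nu_j$ shows that
the density of $\xi$ given $p$ is at most $e^{cn}L^{-m}\prod_{j\ge1}\tau_j^{-1}$.
By unitarity of $G_1$ and~\eqref{eq:det},
\begin{equation}\label{eq:hY}
h(Y)\ge h(X)\ge m\log L+\sum_{j\ge1}E\log\tau_j-cn .
\end{equation}

Now fix $X=x$, and write
\[
e^{\sigma^2/2}Y-x=\tilde p+i\tilde q=i\sigma\Pi(xW_1)+r,
\]
with $\tilde p,\tilde q$ real. The process $v_z=e^{\sigma^2z/2}G_zx$ solves
$dv=i\sigma\Pi(v\,dW)$. The It\^o isometry and Gronwall's inequality give
$\sup_tE|v_z(t)-x(t)|^2\le26(e^{\sigma^2z}-1)$. A second use of the isometry
gives
\begin{equation}\label{eq:rem}
E|\langle u,r\rangle|^2\le c(\sigma^4+N)\|u\|^2\qquad(u\in\cH).
\end{equation}

For $j\ge1$, the bounded signal $q-\xi_j\phi_j$ vanishes at $t_j$. So
$\psi_j=(q-\xi_j\phi_j)k_j$ lies in $\cH$, and $\|\psi_j\|\le c$ by Bernstein's
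inequality. Let
$\zeta_j=\langle\phi_j,\tilde p\rangle+\langle\psi_j,\tilde q\rangle$. The
contribution of $i\sigma\Pi(xW_1)$ to $\zeta_j$ is
\[
\sigma\int(p\psi_j-q\phi_j)\,W_1\,dt=-\sigma\xi_j\int\phi_j^2\,W_1\,dt .
\]
With~\eqref{eq:floor} and~\eqref{eq:rem}, this gives
$E\zeta_j^2\le c\sigma^2\tau_j^2$. The $n$ samples of $\tilde q$ and the number
$\langle\phi_0,\tilde p\rangle$ have second moments at most $c\sigma^2$. Together
with the $\zeta_j$, they form $2n$ linear coordinates for $(\tilde p,\tilde q)$,
with determinant~\eqref{eq:det}. Hence
\[
h(Y|X)\le2n\log\sigma+\sum_{j\ge1}E\log\tau_j+cn .
\]
Subtracting this from~\eqref{eq:hY} gives $C\ge\log\sigma^{-2}+\log L-c$, as
required.
\end{proof}

\subsection{Colored Potentials}

The upper bound~\eqref{eq:main} does not require a flat spectrum in time. Suppose
that the $k$th time harmonic of $W$ has variance $S(|k|/n)$ per unit length
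instead of $1$. Let $S:[0,1]\to[0,1]$ be nonincreasing, with $\log S$ integrable.

\begin{theorem}\label{thm:color}
For such a potential and all lossless links, with $\CMS$ and $\Lambda$ as
in~\eqref{eq:MS},
\[
C\le\CMS+2\log(1+\Lambda)+10-2\int_{1/2}^1\log S(\nu)\,d\nu .
\]
\end{theorem}

For example, the intensity of a Gaussian interferer of equal bandwidth has the
triangular spectrum $S(\nu)=1-\nu$, and the extra term is $1+\log2$.

\begin{proof}
Let $\Xi(t)=\partial_\theta\log f(R_t(\theta)U_z)|_{\theta=0}$. This is a real
trigonometric polynomial in $t$, with orthonormal Fourier coefficients $\Xi_k$,
$|k|\le m$. The first term of~\eqref{eq:prod} becomes
$\frac{\sigma^2}2\sum_kS(|k|/n)E|\Xi_k|^2$. Let $\Xi^{(0)}$ and $\Xi^{(1)}$ be the
sample vectors of $\Xi$ on the two grids. Up to phases, their discrete Fourier
coefficients are $\Xi_k\pm\Xi_{k-n}$. So that term is at least
$\frac{\sigma^2}4\sum_{j=0,1}E\langle\Xi^{(j)},\Gamma\Xi^{(j)}\rangle$, where
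$\Gamma$ is the circulant matrix with eigenvalues $S(0)$ and $S(\max(k,n-k)/n)$,
$1\le k\le m$.

By Cholesky factorization,
$\langle y,\Gamma y\rangle=\sum_sd_s(y_s+\sum_{s'>s}l_{s's}y_{s'})^2$, with
$0<d_s\le1$ and $\prod_sd_s=\det\Gamma$. Condition the $s$th linear form on the
intensities of its grid and on the phases up to $s$. The later scores have
conditional mean zero. Hence the mean square of this form is at least $J_s'$, the
Fisher information of the phase at $s$ given $X$, these intensities and the
earlier phases.

By the chain rule, \eqref{eq:D} holds with $J_s'$ in place of $J_s$. It therefore
holds with $d_sJ_s'$ in place of $J_s$ if $-\log\det\Gamma$ is added to the right
side. The proofs of Theorems~\ref{thm:key} and~\ref{thm:main} now apply, with
$\bar J$ the average of the $d_sJ_s'$, and with $\epsilon_n$ increased by
\[
-\frac1n\log\det\Gamma\le-2\int_{1/2}^1\log S-\frac1n\log S(0).\qedhere
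\]
\end{proof}

\section{Conclusion}

In the band-limited model with a white XPM potential, the nonlinear Shannon limit
is a property of the capacity. No input distribution, receiver, dispersion map or
lossless in-line device raises the Mitra--Stark peak by more than a constant, and
none prevents the decay to zero at high power.

Several questions remain. In the range of Theorem~\ref{thm:loglog}, the best
coefficient of $\log(1+\Lambda)$ over all lossless links lies between $1$ and
$2$, and we have not determined it. We do not expect the exponent $2/5$ in
Theorem~\ref{thm:high} to be sharp. Our results do not cover unfiltered
propagation, or the full WDM system, in which the other users can shape the
potential.

\section{Appendix}

\textbf{Proof of Lemma~\ref{lem:res}.}
Put $s=1-\eta$. Write $a=p+iq$, where the polynomials $p$ and $q$ satisfy
$p=p^\#$ and $q=q^\#$. They are independent, and each has density
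$\pi^{-n/2}e^{-\|p\|^2}$ on a real Euclidean space of dimension $n$. Since
$a^\#=p-iq$,
\[
|\Res(a,a^\#)|=2^m|\Res(p,q)|=2^m|p_m|^m\prod_{j=1}^m|q(w_j)|,
\]
where $w_1,\dots,w_m$ are the roots of $p$. We use the roots of $p$ and the
values of $q$ there as coordinates, as Atiyah and Hitchin do for rational
maps~\cite{AH}. Almost surely the roots are simple. Say that $r$ of them lie on
the unit circle and that the others form $k$ pairs $\{w,1/\bar w\}$. Then
$r+2k=m$ and $\prod|w_j|=1$. Let
\[
\Delta=\prod_{j<l}|w_j-w_l|,\qquad D(p)=|p_m|^{m-1}\Delta\,\|p\| .
\]
By~\eqref{eq:minor}, the singular values of the $m\times n$ matrix $(w_j^l)$ have
product $\Delta\|p\|/|p_m|$.

\emph{Integration over $q$.} The numbers $\xi_j=w_j^{-m/2}q(w_j)$ are real at the
roots on the circle, and conjugate at the two roots of a pair. Represent each
pair by $\sqrt2(\operatorname{Re}\xi,\operatorname{Im}\xi)$. This gives a Gaussian
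vector in $\mathbb R^m$, whose covariance has determinant
$2^{-m}(\Delta\|p\|/|p_m|)^2$.

Reveal its $r+k$ components, of dimension one or two, in turn. Let $\tau^2$ be
the determinant of the conditional covariance of a component. Put $T=|\xi|$ for a
root on the circle and $T=|\xi|^2$ for a pair. Bounding the Gaussian density by
its maximum gives $\Pr(T\le t)\le t/\tau$ conditionally, and hence
$ET^{-s}\le\tau^{-s}/\eta$. The numbers $\tau^2$ are deterministic given $p$, and
their product is the full determinant. Thus
\begin{equation}\label{eq:overq}
E\bigl[|\Res(a,a^\#)|^{-s}\bigm|p\bigr]\le\eta^{-(r+k)}\,2^{-sm/2}\,D(p)^{-s}.
\end{equation}

\emph{Root coordinates.} Let $\|p\|=1$. Write the roots on the circle as
$e^{i\theta}$ and the pairs as $e^{\pm y+i\theta}$, with $y_1>\dots>y_k>0$. A
variation $\dot p$ changes $\log w_j$ by $-\dot p(w_j)/(w_jp'(w_j))$, and
$\prod|p'(w_j)|=|p_m|^m\Delta^2$. So the map $p\mapsto(\log w_j)$ has Jacobian
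$1/(|p_m|^{m+1}\Delta)$ on the unit sphere. The surface measure is therefore
\[
|p_m|^2D(p)\prod_{\text{circle}}d\theta\prod_{\text{pairs}}2\,dy\,d\theta ,
\]
and each set of roots comes from two points $\pm p$.

Order the roots by decreasing modulus. Multiply column $l$ of the Vandermonde
matrix $(w_j^{m-l})_{j,l=1}^m$ by $\prod_{j<l}|w_j|$. In each row the diagonal
entry then has the largest modulus, so Hadamard's inequality gives
\[
\Delta\le m^{m/2}\prod_j|w_j|^{m-j}=m^{m/2}\exp\sum_{j=1}^k(m+1-2j)y_j .
\]
Landau's inequality $|p_m|\prod\max(1,|w_j|)\le\|p\|$ gives
$|p_m|\le\exp(-\sum y_j)$. Hence
\[
|p_m|^2D^\eta\le(|p_m|^2D)^\eta\le m^{\eta m/2}\exp\Bigl(-2\eta\sum_{j=1}^kjy_j\Bigr).
\]
In the gaps $y_j-y_{j+1}$, with $y_{k+1}=0$, the integral of the exponential
factors. It equals $\prod_{j\le k}(\eta j(j+1))^{-1}\le\eta^{-k}/(k!)^2$. By the
multinomial theorem,
\begin{align*}
\int_{\|p\|=1}\eta^{-(r+k)}D^{-s}
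&\le2\eta^{-m}m^{\eta m/2}\sum_{r+2k=m}\frac{(2\pi)^r(4\pi)^k}{r!\,k!\,k!}\\
&\le2\eta^{-m}m^{\eta m/2}\,\frac{(2\pi+4\sqrt\pi)^m}{m!}.
\end{align*}

\emph{Radial integration.} The function $D$ is homogeneous of degree $m$, so the
radial integral contributes $\frac12\pi^{-n/2}\Gamma(\frac{1+\eta m}2)$. We have
$\Gamma(\frac{1+\eta m}2)\le\sqrt\pi\,(m/2)^{\eta m/2}$, because this holds at
$\eta=0$ and $\eta=1$ and $\Gamma$ is log-convex. With~\eqref{eq:overq} and
$m!\ge(m/e)^m$,
\[
E|\Res(a,a^\#)|^{-s}\le m^{-sm}
\Bigl(\frac{e(2\pi+4\sqrt\pi)}{\sqrt{2\pi}\,\eta}\Bigr)^m
\le m^{-sm}(15/\eta)^m .\qquad\square
\]

\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:word}.}
For a unit vector $y$, write $R_y(\theta)=\exp(i\theta yy^*)$, so that
$R_{My}=MR_yM^{-1}$ for unitary $M$. Let $v=e_{j+1/2}$ and
$w=(e_j+e_{j+1})/\sqrt2$. The inner products of $v$ with $e_j$ and $e_{j+1}$ both
equal $1/(n\sin(\pi/2n))\in(2/\pi,2/3]$. Hence $v=w\cos\chi+w'\sin\chi$, where
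$0<\chi<\pi/6$ and $w'$ is a unit vector orthogonal to $e_j$ and $e_{j+1}$. Let
\[
v'=R_j(\pi)R_{j+1}(\pi)v=-w\cos\chi+w'\sin\chi .
\]
Then $R_{v'}(\theta)$ is a product of $5$ allowed rotations.

As $\theta$ goes from $0$ to $\pi$, the number
$|\langle v,R_{v'}(\theta)v\rangle|$ goes from $1$ to $|\cos4\chi|<\cos\chi$.
Choose $\theta$ so that it equals $\cos\chi=\langle v,w\rangle$. The unit vectors
$v$, $w$ and $R_{v'}(\theta)v$ lie in one complex plane. So some $R_v(\theta')$
takes $R_{v'}(\theta)v$ to a multiple of $w$. Thus a product $M$ of $6$ allowed
rotations takes $v$ to a multiple of $w$, and $R_w=MR_vM^{-1}$ is a product of
$13$.

In the basis $e_j,e_{j+1}$, the entries of $R_w(\theta)$ have moduli
$|\cos(\theta/2)|$ and $|\sin(\theta/2)|$. Every $2\times2$ unitary is therefore
some $R_w(\theta)$ multiplied on both sides by diagonal unitaries. These take $4$
more rotations.\hfill$\square$

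\end{document}
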